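\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}

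\title{A square-root law for certified robustness\\ via function transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a neural network has margin $\gamma$ throughout an $\ell_p$-ball of radius $\epsilon$. We determine how much of this robustness can be certified, or learned, in polynomial time. The answer is governed by $K=\Lambda\epsilon/\gamma$, where $\Lambda$ is a bound obtained by summing absolute weights along the paths of the network. The tree transform of Khim and Loh can lose a factor of $K$ in the radius. We give a deterministic transformation that loses only $O(\sqrt K)$ for each fixed $p\in[2,\infty]$, whatever the dimension, width, and depth. It splits the network into two convex functions and replaces each by its Moreau envelope. We then show that, unless $\NP=\RP$, no polynomial-time certifier or improper learner does better by more than a constant factor, already on networks with one max-pooling layer and one ReLU layer. For $p<2$, the upper and lower bounds both become $K^{1/p}$. As an application, we obtain a distribution-free, polynomial-time learner for ReLU networks of bounded depth and norm. Its certified $\ell_\infty$ risk at radius $r$ exceeds the best exact adversarial risk at radius $\epsilon$ by $O(\Lambda r^2/\epsilon)$, plus any fixed tolerance.
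\end{abstract}

\section{Introduction}

Small, carefully chosen changes to an input can alter the prediction of an accurate neural network \citep{szegedy,goodfellow}. Many defenses that appeared to remove such perturbations only made them harder to find \citep{athalye}. One therefore wants predictors whose robustness comes with a proof.

Deciding whether a given network is robust at a given point is intractable \citep{katz,weng}, so most proofs rely on relaxations \citep{wong,raghunathan}, and these can be loose \citep{salman}. \citet{khimloh} cast relaxation as a transformation of the function. Their supremum transform $\Psi f$ has exactly the adversarial risk of $f$, while their tree transform $Tf$ is an explicit surrogate whose Rademacher complexity can be bounded. The statistical side of this program has since advanced considerably \citep{yin,xiao}, and robust learning is now known to need a number of samples that is only linear in the VC dimension \citep{montasser26,hanneke}. Khim and Loh also asked for a better understanding of the tree transform and for algorithms that optimize the resulting bounds. Behind both requests is a quantitative question: \emph{how close to the exact adversarial risk can an efficient transformation come?}

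Two general answers are available. Suppose that $f$ has margin $\gamma$ on a ball of radius $\epsilon$ in $\R^m$. At radius $r$, the tree transform differs from $f$ by at most $\Lambda r$, where $\Lambda$ is a product of weight norms. It therefore certifies a radius of order $\gamma/\Lambda$. This guarantee does not improve as $\epsilon$ grows, so it makes no use of the robustness of $f$. Randomized smoothing \citep{cohen} does use it, but noise that stays inside the ball yields a radius of only about $\epsilon/\sqrt m$ for $p\ge2$. Sharper guarantees are known in special cases, such as quadratic classifiers \citep{adv19} and networks with smooth activations \citep{dvijotham,singla}. On the negative side, robust learning can be hard in the statistical query model \citep{bubeck}, under cryptographic assumptions \citep{degwekar}, and for proper learners \citep{adv19}.

In this paper, we show that for $p\ge2$ the best dimension-free radius is of order
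\[
\sqrt{\epsilon\cdot\frac{\gamma}{\Lambda}},
\]
the geometric mean of the true radius and the radius guaranteed by the tree transform. It is attained by a new transformation, computed by convex programming, whose error is $O(\Lambda r^2/\epsilon)$ in place of $\Lambda r$ (Theorem~\ref{thm:main}). For networks that may use max-pooling, this radius is optimal up to a constant factor among all polynomial-time certifiers and learners, unless $\NP=\RP$ (Theorem~\ref{thm:lower}). The transformation also reduces robust learning to ordinary online learning (Theorem~\ref{thm:learn}). This gives a polynomial-time learner whose benchmark is the \emph{exact} adversarial risk of norm-bounded deep ReLU networks (Corollary~\ref{cor:poly}).

Several ingredients come from earlier work. The decomposition of a network into convex parts is standard \citep{tropical} and has been used to search for adversarial examples \citep{dcprog}; Khim and Loh themselves suggested restricting attention to differences of networks with nonnegative weights. Differences of Moreau envelopes were studied by \citet{hiriart} and \citet{sunsun} as a tool for minimization, and the comparison in Lemma~\ref{lem:envelope}(c) is known there for the Euclidean penalty. The gradient step in our certificate is the attack of \citet{goodfellow}, and passing attacks to an online learner follows \citet{mhs21}. What is new is the tightness guarantee that these ideas give together, and the proof that it cannot be improved. That proof combines the parity encoding of Label Cover of \citet{abss} with a direct-product code \citep[cf.][]{ijkw} and Fourier features \citep{rahimi}.

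Section~\ref{sec:setup} fixes the framework, and Section~\ref{sec:main} states the main results. Section~\ref{sec:ext} treats multiclass classification and regression, and Section~\ref{sec:opt} gives the learning algorithm. Proofs are in Section~\ref{sec:proofs}, and open questions are in Section~\ref{sec:disc}. The published results that we use are collected in Appendix~\ref{app:aux}.

\medskip\noindent
\textbf{Notation:} Throughout, $p\in[1,\infty]$ is fixed (and rational if finite), $q$ is its conjugate, and $B(\epsilon)$ is the closed $\ell_p$-ball of radius $\epsilon$ in $\R^m$. We set
\[
s=\min\{p,2\},\qquad \kappa=\begin{cases}p-1,&2<p<\infty,\\ 1,&\text{otherwise.}\end{cases}
\]
We write $t_+=\max\{t,0\}$, $t_-=(-t)_+$, and $\clip(t)=(t+1)_+-(t-1)_+-1$. These operations, absolute values, and maxima act entrywise. For a matrix, $\|A\|_\infty$ is the largest $\ell_1$-norm of a row. The standard basis vectors are $e_i$.

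\section{Problem setup}
\label{sec:setup}

\subsection{Risk and losses}

Examples $(x,y)\in\mathcal X\times\{\pm1\}$ are drawn from an unknown distribution $P$, where $\mathcal X\subseteq\R^m$ is bounded. The supremum transform of \citet{khimloh} is determined by
\[
y\,\Psi_\epsilon f(x,y)=\inf_{w\in B(\epsilon)}yf(x+w).
\]
We call this quantity the \emph{robust margin}. For a nonincreasing loss $\phi:\R\to\R_+$, the adversarial risk is
\[
R_\epsilon(\phi,f)=\E_P\sup_{w\in B(\epsilon)}\phi\big(yf(x+w)\big)=\E_P\,\phi\big(y\Psi_\epsilon f(x,y)\big).
\]
The \emph{adversarial error} of a classifier is the probability that it mislabels some point of $x+B(\epsilon)$.

\subsection{Function classes}

A \emph{network} of depth $d$ has a first layer $u^{(1)}$ whose units are maxima of finitely many affine functions, followed by ReLU layers:
\begin{gather*}
u^{(1)}_j(x)=\max_k\,(a_{jk}^\top x+b_{jk}),\qquad
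u^{(l)}=\big(A^{(l)}u^{(l-1)}+b^{(l)}\big)_+\quad(2\le l\le d),\\
f=A^{(d+1)}u^{(d)}+b^{(d+1)}.
\end{gather*}
Thus, the first layer may use max-pooling. We call $f$ a \emph{ReLU network} if $u^{(1)}(x)=(A^{(1)}x+b^{(1)})_+$. Summing absolute weights over all paths gives the seminorm
\[
N_f(w)=\sum_j\nu_j\max_k|a_{jk}^\top w|,\qquad\text{where }\nu^\top=|A^{(d+1)}|\cdots|A^{(2)}|.
\]

\begin{definition}
A number $\Lambda>0$ is a \emph{path bound} for $f$ if
\[
N_f(w)\le\Lambda\|w\|_p\ \text{ for all }w\quad(p<\infty),
\qquad\qquad
\sum_{i=1}^mN_f(e_i)\le\Lambda\quad(p=\infty).
\]
\end{definition}

For a ReLU network whose first-layer rows are $a_j$, H\"older's inequality shows that
\begin{equation}
\label{eq:KL}
\max_j\|a_j\|_q\prod_{l=2}^{d+1}\|A^{(l)}\|_\infty
\end{equation}
is a path bound for every $p$. This is the constant by which Khim and Loh control $|Tf-f|$. For $p=2$, the number $\|\nu\|_2\|A^{(1)}\|_{\mathrm{op}}$ is another path bound. For $p=\infty$, the smallest one is the usual $\ell_1$ path norm.

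\subsection{Certifiers}

An \emph{instance} is a tuple $(f,\Lambda,\epsilon,\gamma)$ of rational data in which $\Lambda$ is a path bound for $f$ and $\epsilon,\gamma>0$. Its \emph{condition number} is $\Lambda\epsilon/\gamma$.

\begin{definition}
\label{def:cert}
A \emph{certifier} is a possibly randomized polynomial-time algorithm that receives an instance and a point $x$, and either outputs a label or abstains. It \emph{achieves radius $r$} on the instance if there is a classifier $\chi:\R^m\to\{\pm1\}$ such that, for every input $x$, both of the following hold with probability at least $0.9$:
\begin{enumerate}
\item[(i)] if the output is $y$, then $\chi=y$ on all of $x+B(r)$;
\item[(ii)] if $y\Psi_\epsilon f(x,y)\ge\gamma$, then the output is $y$.
\end{enumerate}
\end{definition}

Verification methods take $\chi=\sgn f$, whereas randomized smoothing takes $\chi$ to be the smoothed classifier. The definition places no restriction on $\chi$.

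\section{Main results}
\label{sec:main}

\subsection{The envelope transformation}

In this subsection, $p>1$. We first separate the positive and negative paths of the network.

\begin{lemma}
\label{lem:dc}
Every network can be written as $f=g-h$, where $g$ and $h$ are convex, can be evaluated in polynomial time, and satisfy
\[
|g(x+w)-g(x)|\le N_f(w),\qquad|h(x+w)-h(x)|\le N_f(w)\qquad\text{for all }x,w.
\]
\end{lemma}

We then let a separate adversary minimize each of the two parts, at a price.

\begin{definition}
\label{def:env}
Let $\Lambda$ be a path bound for $f$, and let $\epsilon>0$. Define the penalty
\[
c(v)=\frac{\Lambda\epsilon}{2}\left(\frac{2\|v\|_p}{\epsilon}\right)^{s}\quad(p<\infty),
\qquad\qquad
c(v)=\frac2\epsilon\sum_{i=1}^mN_f(e_i)\,v_i^2\quad(p=\infty).
\]
The \emph{envelope transform} of $f$ is
\[
Ef(x)=\min_{v\in\R^m}\big\{g(x+v)+c(v)\big\}-\min_{v\in\R^m}\big\{h(x+v)+c(v)\big\}.
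\]
For $0\le r\le\epsilon/2$, its \emph{certificate} is
\begin{equation}
\label{eq:phi}
\Phi f(x,y)=Ef(x)-y\big(r\|\nabla Ef(x)\|_q+\tau\big),
\qquad\text{where }\tau=\kappa\Lambda\epsilon\left(\frac{2r}{\epsilon}\right)^{s}.
\end{equation}
\end{definition}

Lemma~\ref{lem:envelope} shows that the minima are attained and that the gradient exists. Apart from $\tau$, formula~\eqref{eq:phi} is Khim and Loh's expression for the supremum transform of a linear function, applied to the tangent plane of $Ef$. The following result is proved in Section~\ref{sec:pfenv}.

\begin{theorem}
\label{thm:main}
For every network $f$ with path bound $\Lambda$, every $0\le r\le\epsilon/2$, and every $(x,y)$,
\begin{equation}
\label{eq:main}
y\,\Psi_\epsilon f(x,y)-2\tau\ \le\ y\,\Phi f(x,y)\ \le\ y\,\Psi_r(Ef)(x,y).
\end{equation}
More precisely, there is a point $\tilde x\in x+B(\epsilon)$ such that
\begin{equation}
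\label{eq:attack}
yf(\tilde x)\le y\,\Phi f(x,y)+2\tau.
\end{equation}
The values $Ef(x)$ and $\Phi f(x,y)$, and such a point $\tilde x$, can be computed deterministically in polynomial time, up to an exponentially small error in these values and in~\eqref{eq:attack}.
\end{theorem}

We suppress this numerical error from now on.

\begin{remark}
For $p\in\{2,\infty\}$, the slack in~\eqref{eq:main} is $2\tau=8\Lambda r^2/\epsilon$. Hence, for every nonincreasing $1$-Lipschitz loss,
\[
R_r(\phi,Ef)\ \le\ \E_P\,\phi\big(y\Phi f(x,y)\big)\ \le\ R_\epsilon(\phi,f)+\frac{8\Lambda r^2}{\epsilon}.
\]
The middle term is an ordinary risk that can be estimated from data. It bounds the adversarial risk of the transformed predictor, and it is in turn bounded by the exact adversarial risk of the original one. The corresponding slack for the tree transform is of order $\Lambda r$. That order is attained even by the zero function, written as $\frac\Lambda2(x_1)_+-\frac\Lambda2(x_1)_+$.
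\end{remark}

\subsection{The optimal radius}

\begin{corollary}
\label{cor:radius}
Let $p\in[1,\infty]$ and $K\ge1$. There is a deterministic certifier that achieves radius
\[
r=\frac\epsilon2\,(4\kappa K)^{-1/s}
\]
on every instance with condition number at most $K$.
\end{corollary}

For $p\in\{2,\infty\}$ and $K=\Lambda\epsilon/\gamma$, this radius is $\frac14\sqrt{\epsilon\gamma/\Lambda}$. Our second main result says that it has the right order, for learning as well as for certification.

\begin{theorem}
\label{thm:lower}
There is a universal constant $C$ such that the following holds for every $p\in[1,\infty]$ and every fixed $K\ge5$. Put $r=C\epsilon K^{-1/s}$, and consider instances of depth $2$ with condition number at most $K$. Unless $\NP=\RP$:
\begin{enumerate}
\item[(a)] No certifier achieves radius $r$ on all such instances.
\item[(b)] No polynomial-time learner can perform the following task. It receives two such instances $(f_0,\Lambda,\epsilon,\gamma)$ and $(f_1,\Lambda,\epsilon,\gamma)$, and samples from a distribution on which one of $f_0,f_1$ almost surely has robust margin at least $\gamma$ at radius $\epsilon$. It must output a Boolean circuit whose expected adversarial error at radius $r$ is at most $0.49$.
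\end{enumerate}
\end{theorem}

At the radius of Corollary~\ref{cor:radius}, the task in (b) is easy, even for a list of $N$ networks. Choose any network for which the certifier outputs the correct label on all $n$ training examples, and use the associated classifier. By a union bound, its adversarial error is at most $\log(N/\delta)/n$ with probability at least $1-\delta$. Thus, for both problems and each fixed $p$, the threshold radius is $\Theta(\epsilon K^{-1/s})$.

Hiding a single adversarial example is not enough to prove Theorem~\ref{thm:lower}, because the algorithm is free to change the classifier. We need oppositely labeled points that are close together, although the network appears robust at both. These are supplied by the next proposition, which is proved in Section~\ref{sec:pfhard}.

\begin{proposition}
\label{prop:hard}
Fix $p\in[1,\infty]$ and $k=(j^2+1)/2$, where $j\ge3$ is odd. Given a Boolean formula, one can construct in polynomial time an instance $(f,\Lambda,\epsilon,\gamma)$ of depth $2$ and condition number $k$, together with samplers for two distributions $P_{+1},P_{-1}$ on $\R^m$, such that:
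\begin{enumerate}
\item[(i)] if the formula is unsatisfiable, then $y\Psi_\epsilon f(x,y)\ge\gamma$ for both $y$ and all $x$ in the support of $P_y$;
\item[(ii)] if it is satisfiable, then $P_{+1}$ and $P_{-1}$ have a coupling $(x,x')$ with $\|x-x'\|_p\le4608\,\epsilon k^{-1/s}$ almost surely.
\end{enumerate}
Given two formulas, one can arrange that the two instances share $m$, $\Lambda$, $\epsilon$, and $\gamma$.
\end{proposition}

\begin{remark}
Changing the classifier is essential in Corollary~\ref{cor:radius}. There are constants $\theta_0<\theta_1$ for which it is NP-hard to decide whether the maximum cut of a graph contains at most a $\theta_0$ fraction of its edge set $\mathcal E$ or at least a $\theta_1$ fraction \citep{hastad}. For $p=\infty$, the ReLU network
\[
f(x)=\frac{\theta_0+\theta_1}{2}-\frac{1}{2|\mathcal E|}\sum_{ij\in\mathcal E}|\clip(x_i)-\clip(x_j)|
\]
has path bound $4$. A convex function on a cube is maximized at a vertex, so in the first case $f\ge\gamma:=(\theta_1-\theta_0)/2$ everywhere. In the second case, $f$ is negative somewhere in $B(1)$. Hence no efficient method that certifies $\sgn f$ itself can guarantee a radius beyond $O(\gamma/\Lambda)$, however large $\epsilon$ is, unless $\NP=\RP$. Among such methods, the tree transform already has the optimal worst-case order.
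\end{remark}

\section{Extension to multiclass classification and regression}
\label{sec:ext}

Let $p>1$. Consider a network with several outputs $f_a$, and let $\Lambda$ be a path bound for every difference $f_a-f_b$. For a ReLU network, twice the constant~\eqref{eq:KL} suffices. For $a<b$, put $F_{ab}=E(f_a-f_b)$ and $F_{ba}=-F_{ab}$. Predict class $a$ at $x$ if $F_{ab}(x)>0$ for all $b\ne a$. At most one class has this property, and the prediction is arbitrary if none does.

\begin{corollary}
\label{cor:multi}
For every $x$ and every class $a$,
\[
\min_{b\ne a}\big\{F_{ab}(x)-r\|\nabla F_{ab}(x)\|_q-\tau\big\}
\ \ge\ \inf_{w\in B(\epsilon)}\Big\{f_a(x+w)-\max_{b\ne a}f_b(x+w)\Big\}-2\tau .
\]
If the left side is positive, then class $a$ is predicted on all of $x+B(r)$.
\end{corollary}

The benchmark on the right is the exact multiclass robust margin, and the slack does not depend on the number of classes. For regression, we have the following analogue.

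\begin{corollary}
\label{cor:reg}
For every $x\in\R^m$ and $y\in\R$,
\[
\sup_{w\in B(r)}|Ef(x+w)-y|\ \le\ |Ef(x)-y|+r\|\nabla Ef(x)\|_q+\tau\ \le\ \sup_{w\in B(\epsilon)}|f(x+w)-y|+2\tau .
\]
\end{corollary}

\section{Optimization of risk bounds}
\label{sec:opt}

Let $p>1$, and let $\phi$ be convex, nonincreasing, and $1$-Lipschitz. An \emph{online learner} for a class $\cF$ announces a network $f_t$ with path bound $\Lambda$ in each round $t$, and then receives an example $(\tilde x_t,y_t)$. It has \emph{average regret} $\eta$ over $n$ rounds if
\[
\frac1n\sum_{t=1}^n\phi\big(y_tf_t(\tilde x_t)\big)\le\inf_{f\in\cF}\frac1n\sum_{t=1}^n\phi\big(y_tf(\tilde x_t)\big)+\eta
\]
for every sequence with $\tilde x_t\in\mathcal X+B(\epsilon)$. This requirement involves only the ordinary loss. Algorithm~\ref{alg:main} turns such a learner into a robust one.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
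\Input{I.i.d.\ examples $(x_1,y_1),\dots,(x_n,y_n)$, radii $r\le\epsilon/2$, an online learner.}
\For{$t=1,\dots,n$}{
Obtain $f_t$ from the online learner.

Compute the point $\tilde x_t$ of Theorem~\ref{thm:main} for $f_t$ and $(x_t,y_t)$.

Give $(\tilde x_t,y_t)$ to the online learner.
}
Return the predictor $\bar F=\frac1n\sum_tEf_t$ and the certificate $\bar\Phi=\frac1n\sum_t\Phi f_t$.
\caption{Envelope training}
\label{alg:main}
\end{algorithm}

\begin{theorem}
\label{thm:learn}
The output of Algorithm~\ref{alg:main} satisfies $y\bar\Phi(x,y)\le y\Psi_r\bar F(x,y)$ at every $(x,y)$. If the online learner has average regret $\eta$, then
\[
\E\,\E_P\,\phi\big(y\bar\Phi(x,y)+2\tau\big)\le\inf_{f\in\cF}R_\epsilon(\phi,f)+\eta,
\]
where the outer expectation is over the training sample.
\end{theorem}

We apply this to $\ell_\infty$ perturbations and ReLU networks with the operator-norm constraints of Khim and Loh.

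\begin{corollary}
\label{cor:poly}
Let $p=\infty$, $\mathcal X=[-1,1]^m$, and $2r\le\epsilon\le1$, and suppose that a subgradient of $\phi$ can be computed efficiently. Let $\cF$ consist of all ReLU networks of depth $d$, of any width and without biases, such that $\prod_{l=1}^{d+1}\|A^{(l)}\|_\infty\le\Lambda$. For $\eta>0$, put $J=\max\{2,\lceil(4\Lambda d/\eta)^2\rceil\}$. There is an algorithm that uses $n=\lceil32\Lambda^2J^d\log(4m+2)/\eta^2\rceil$ examples, runs in time polynomial in $(4m+2)^{J^d}$ and the length of its input, and satisfies
\[
\E\,R_r(\phi,\bar F)\ \le\ \E\,\E_P\,\phi\big(y\bar\Phi(x,y)\big)\ \le\ \inf_{f\in\cF}R_\epsilon(\phi,f)+\frac{8\Lambda r^2}{\epsilon}+\eta
\]
for every distribution $P$.
\end{corollary}

\begin{remark}
For fixed $\Lambda$, $d$, and $\eta$, the algorithm uses $O(\log m)$ examples and polynomial time. This is the regime in which such networks are known to be learnable without an adversary \citep{zlwj}. Suppose that $\Lambda\epsilon\ge1$ and that some $f\in\cF$ almost surely has robust margin at least $1$ at radius $\epsilon$. Take $\phi(t)=(1-t)_+$ and $r=\frac14\sqrt{\epsilon/\Lambda}$, so that $2\tau=1/2$. Theorem~\ref{thm:learn} and Markov's inequality then show that the certificate $y\bar\Phi>0$ fails with probability at most $2\eta$. Ordinary learning followed by a Lipschitz bound guarantees only a radius of order $1/\Lambda$.
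\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Envelope transform}
\label{sec:pfenv}

\begin{proof}[Proof of Lemma~\ref{lem:dc}]
Put $g^{(1)}=u^{(1)}$ and $h^{(1)}=0$. For $2\le l\le d+1$, define
\[
\tilde g^{(l)}=A^{(l)}_+g^{(l-1)}+A^{(l)}_-h^{(l-1)}+b^{(l)},\qquad
h^{(l)}=A^{(l)}_+h^{(l-1)}+A^{(l)}_-g^{(l-1)},
\]
and for $l\le d$, let $g^{(l)}=\max\{\tilde g^{(l)},h^{(l)}\}$. Since $(a-b)_+=\max\{a,b\}-b$, induction gives $u^{(l)}=g^{(l)}-h^{(l)}$. Hence $f=g-h$, with $g=\tilde g^{(d+1)}$ and $h=h^{(d+1)}$. Nonnegative combinations and maxima preserve convexity.

A maximum of two functions changes by no more than the larger of their changes, and $A_++A_-=|A|$. By induction, the changes in $g^{(l)}$, $\tilde g^{(l)}$, and $h^{(l)}$ between $x$ and $x+w$ are therefore bounded entrywise by
\[
|A^{(l)}|\cdots|A^{(2)}|\,\big|u^{(1)}(x+w)-u^{(1)}(x)\big|.
\]
For $l=d+1$, this is at most $N_f(w)$.
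\end{proof}

\begin{lemma}
\label{lem:envelope}
Fix $x\in\R^m$.
\begin{enumerate}
\item[(a)] The two minima defining $Ef(x)$ are attained at points $v_g,v_h\in B(\epsilon/2)$.
\item[(b)] $Ef$ is differentiable, and $|Ef(x+w)-Ef(x)-\nabla Ef(x)^\top w|\le\tau$ for all $w\in B(r)$.
\item[(c)] $f(x+v_g)\le Ef(x)\le f(x+v_h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Ef=G-H$, where $G(x)=\inf_v\{g(x+v)+c(v)\}$ and $H$ is defined in the same way from $h$. Everything that we prove for $G$ also holds for $H$.

(a) If $p<\infty$ and $\|v\|_p>\epsilon/2$, then $c(v)\ge\Lambda\|v\|_p\ge g(x)-g(x+v)$, so $v$ is no better than $0$. If $p=\infty$ and $|v_i|>\epsilon/2$, then setting $v_i$ to zero lowers $c$ by at least $N_f(e_i)|v_i|$ and raises $g(x+v)$ by at most this amount. In either case, the infimum may be restricted to the compact set $B(\epsilon/2)$.

(b) The penalty satisfies
\[
c(v+w)+c(v-w)\le2c(v)+2\kappa c(w),
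\]
by Lemma~\ref{lem:smooth} if $p<\infty$, and by the parallelogram law if $p=\infty$. Since $G(x\pm w)\le g(x+v_g)+c(v_g\mp w)$, it follows that
\[
G(x+w)+G(x-w)\le2G(x)+2\kappa c(w).
\]
The function $G$ is finite, and it is convex because it is a partial minimum of a jointly convex function. Let $\theta$ be a subgradient at $x$. Using $G(x\pm w)\ge G(x)\pm\theta^\top w$, we obtain
\begin{equation}
\label{eq:taylor}
0\le G(x+w)-G(x)-\theta^\top w\le2\kappa c(w).
\end{equation}
Because $s>1$, this shows that $G$ is differentiable, with gradient $\theta$. For $w\in B(r)$, we have $2\kappa c(w)\le\tau$. The remainders for $G$ and $H$ thus both lie in $[0,\tau]$, and their difference lies in $[-\tau,\tau]$.

(c) We have $G(x)=g(x+v_g)+c(v_g)$ and $H(x)\le h(x+v_g)+c(v_g)$. Subtracting gives the first inequality. The second follows by exchanging the roles of $g$ and $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
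Let $\theta=\nabla Ef(x)$. For every $w\in B(r)$, Lemma~\ref{lem:envelope}(b) gives
\[
yEf(x+w)\ge yEf(x)-r\|\theta\|_q-\tau=y\Phi f(x,y),
\]
which is the second inequality in~\eqref{eq:main}.

Now choose $w\in B(r)$ with $y\theta^\top w=-r\|\theta\|_q$. The same lemma gives $yEf(x+w)\le y\Phi f(x,y)+2\tau$. Apply parts (a) and (c) at the point $x+w$, taking $v=v_g$ if $y=+1$ and $v=v_h$ if $y=-1$. Then $\tilde x=x+w+v$ satisfies $yf(\tilde x)\le yEf(x+w)$ and $\|\tilde x-x\|_p\le r+\epsilon/2\le\epsilon$. This proves~\eqref{eq:attack}, and hence the first inequality in~\eqref{eq:main}.

Each of the two minimizations is of an efficiently computable convex function over a ball. The ellipsoid method finds a feasible point within $\delta$ of the optimal value in time polynomial in the input length and $\log(1/\delta)$ \citep{gls}. By~\eqref{eq:taylor}, a difference quotient of $G$ with step $t$ in direction $e_i$ is within $2\kappa c(te_i)/t=O(t^{s-1})$ of the partial derivative. Thus $\theta$ can also be found to exponential accuracy. Finally, the proof of Lemma~\ref{lem:envelope}(c) loses only $\delta$ when the minimizers are replaced by $\delta$-optimal points.
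\end{proof}

\subsection{Proofs of corollaries and learning bounds}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Let $p>1$. The stated radius gives $\tau=\Lambda\epsilon/(4K)\le\gamma/4$. Output $y$ if $y\Phi f(x,y)>\gamma/4$, and abstain if neither label qualifies. With $\chi=\sgn Ef$, conditions (i) and (ii) of Definition~\ref{def:cert} follow from the second and first inequalities in~\eqref{eq:main}, respectively.

For $p=1$, note that $|f(x+w)-f(x)|\le N_f(w)\le\Lambda r\le\gamma/8$ for $w\in B(r)$. We may therefore take $\chi=\sgn f$ and output $y$ when $yf(x)\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:multi} and~\ref{cor:reg}]
For the first, apply~\eqref{eq:main} to $f_a-f_b$ with label $+1$ if $a<b$, and to $f_b-f_a$ with label $-1$ if $b<a$. Then minimize over $b$. For the second, write~\eqref{eq:main} for a label $\sigma\in\{\pm1\}$, negate it, add $\sigma y$, and maximize over $\sigma$.
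\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The first claim follows by averaging the inequalities $yEf_t(x+w)\ge y\Phi f_t(x,y)$ over $t$. For the second, fix $f\in\cF$. We use~\eqref{eq:attack}, then the regret bound, and then the fact that $\tilde x_t\in x_t+B(\epsilon)$:
\[
\frac1n\sum_t\phi\big(y_t\Phi f_t(x_t,y_t)+2\tau\big)
\le\frac1n\sum_t\phi\big(y_tf_t(\tilde x_t)\big)
\le\frac1n\sum_t\phi\big(y_t\Psi_\epsilon f(x_t,y_t)\big)+\eta .
\]
The right side has expectation $R_\epsilon(\phi,f)+\eta$. Since $f_t$ is independent of $(x_t,y_t)$, the left side has expectation $\E\,\E_P\frac1n\sum_t\phi(y\Phi f_t(x,y)+2\tau)$. Jensen's inequality finishes the argument.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We build an online learner by Maurey's sampling argument \citep{pisier}. Define finite sets of functions by $\cT_0=\{0,\pm x_1,\dots,\pm x_m\}$ and
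\[
\cT_l=\Big\{\pm\Big(\frac1J\sum_{i=1}^Jt_i\Big)_+:\ t_1,\dots,t_J\in\cT_{l-1}\Big\}.
\]
These functions are bounded by $2$ on $[-2,2]^m$, which contains $\mathcal X+B(\epsilon)$. Since $2|\cT_l|\le(2|\cT_{l-1}|)^J$, we have $|\cT_d|\le(4m+2)^{J^d}$. Each element of $\Lambda\conv(\cT_d)$ is a ReLU network with path bound $\Lambda$.

Let $f\in\cF$. By homogeneity, $f/\Lambda$ is computed by a network all of whose rows have $\ell_1$-norm at most $1$. We claim that for each unit $u$ in layer $l$ of this network, there is a random $t\in\cT_l$ with $\E|t(x)-u(x)|\le2l/\sqrt J$ for all $x\in[-2,2]^m$. This is trivial for the inputs, which form layer $0$. For $l\ge1$, the pre-activation of $u$ is a convex combination of $0$ and signed units of layer $l-1$. Draw one of these according to its weight, and then draw its approximation. The result is a random element of $\cT_{l-1}$ whose mean is within $2(l-1)/\sqrt J$ of the pre-activation at every $x$. The average of $J$ independent copies deviates from this mean by at most $2/\sqrt J$ in expectation. Taking positive parts proves the claim.

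The output $f/\Lambda$ is a convex combination of $0$ and signed units of layer $d$. Hence $f$ is uniformly within $2\Lambda d/\sqrt J\le\eta/2$ of an element of $\Lambda\conv(\cT_d)$. Run exponentiated gradient on the mixture weights. The subgradients have entries bounded by $2\Lambda$, so by Lemma~\ref{lem:eg}, the average regret against $\cF$ is at most
\[
\frac\eta2+2\Lambda\sqrt{\frac{2J^d\log(4m+2)}{n}}\le\eta .
\]
Now apply Theorem~\ref{thm:learn}, using that $\phi$ is $1$-Lipschitz and that $2\tau=8\Lambda r^2/\epsilon$.
\end{proof}

\subsection{Construction of hard instances}
\label{sec:pfhard}

We now prove Proposition~\ref{prop:hard}. Apply Lemma~\ref{lem:lc} to the formula, with $\delta=1/(288k)$. This gives a biregular graph on $U\cup V$ with maps $\pi_{uv}:\cA\to\cB$. The degrees and the sets $\cA,\cB$ depend only on $k$. Let $U_v$ denote the set of neighbors of $v\in V$. We extend $\pi_{uv}$ to a linear map $\F_2^{\cA}\to\F_2^{\cB}$ by summing over fibers.

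We first encode the label as a word over a finite alphabet, and then embed the words in $\R^m$.

\paragraph{Random states.}
Given $y$, draw independently a uniform $\xi_u\in\F_2^{\cA}$ for each $u\in U$, and for each $v\in V$ a vector $t_v\in\F_2^{\cB}$ that is uniform subject to $(-1)^{\sum_\beta t_{v,\beta}}=y$. For each edge, put
\[
\zeta_{uv}=t_v+\pi_{uv}(\xi_u).
\]
The \emph{state} of $u$ is $(\xi_u,\zeta_u)$, where $\zeta_u$ lists the vectors $\zeta_{uv}$ over the neighbors $v$ of $u$. A \emph{configuration at $v$ with label $y$} is any choice of states for the vertices in $U_v$ such that $\zeta_{uv}+\pi_{uv}(\xi_u)$ is the same vector $t$ for all $u\in U_v$, and $(-1)^{\sum_\beta t_\beta}=y$. The random states form such a configuration at every $v$.

Suppose that a labeling $(\alpha_u),(\beta_v)$ satisfies all edges. Flip the bit $\xi_{u,\alpha_u}$ for every $u$, and the bit $t_{v,\beta_v}$ for every $v$. This carries the distribution for $y$ to the distribution for $-y$. It changes one bit of each $\xi_u$ and leaves each $\zeta_u$ unchanged. We call it the \emph{hidden flip}.

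\paragraph{Words.}
Let $I=\{1,\dots,k\}^{\cA}$, and let $I_\alpha=\{i\in I:i_\alpha=1\}$. Under the uniform distribution on $I$, the events $I_\alpha$ are independent and have probability $1/k$. A \emph{slot} is a pair $(u,i)\in U\times I$. The symbol in this slot consists of $\zeta_u$, together with the vector obtained from $\xi_u$ by zeroing the bits $\alpha$ with $i\notin I_\alpha$. Let $\Omega$ be the finite set of possible symbols. Flipping $\xi_{u,\alpha}$ changes exactly the symbols in $\{u\}\times I_\alpha$.

Let $D\subseteq U\times I$ be a set of slots, and let $D_u=\{i:(u,i)\in D\}$. A vertex $u\in U_v$ is \emph{reliable for $(v,\beta)$} if $D_u$ has density at most $1/3$ in $I$, and also in every $I_\alpha$ with $\pi_{uv}(\alpha)=\beta$. The set $D$ is \emph{harmless at $v$} if, for every $\beta\in\cB$, at least two thirds of the vertices in $U_v$ are reliable for $(v,\beta)$. This property depends only on $D\cap(U_v\times I)$.

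\begin{lemma}
\label{lem:sep}
Consider two configurations at $v$ with opposite labels, and two sets $D,D'$ that are harmless at $v$. At least a $1/(9k)$ fraction of the slots in $U_v\times I$ lie outside $D\cup D'$ and hold different symbols in the two configurations.
\end{lemma}

\begin{proof}
The two vectors $t,t'$ differ in some coordinate $\beta$. At least one third of the vertices $u\in U_v$ are reliable for $(v,\beta)$ with respect to both $D$ and $D'$. Fix such a $u$.

If $\zeta_u\ne\zeta_u'$, then all symbols of $u$ differ, and at least a third of its slots avoid $D\cup D'$. Otherwise, $\pi_{uv}(\xi_u)$ and $\pi_{uv}(\xi'_u)$ differ in coordinate $\beta$, so $\xi_{u,\alpha}\ne\xi'_{u,\alpha}$ for some $\alpha$ with $\pi_{uv}(\alpha)=\beta$. Then all symbols in $\{u\}\times I_\alpha$ differ, and at least a third of these slots avoid $D\cup D'$. In both cases, we have found at least a $1/(3k)$ fraction of the slots of $u$.
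\end{proof}

\begin{lemma}
\label{lem:sound}
If the formula is unsatisfiable, then every set $D$ of density at most $1/288$ in $U\times I$ is harmless at three quarters or more of the vertices $v\in V$.
\end{lemma}

\begin{proof}
Call $u$ \emph{heavy} if $D_u$ has density greater than $1/6$ in $I$, and \emph{light} otherwise. At most a $1/48$ fraction of $U$ is heavy. By biregularity and Markov's inequality, the vertices $v$ for which more than a sixth of $U_v$ is heavy make up at most $1/8$ of $V$.

For light $u$, let $\cA_u$ be the set of $\alpha$ such that $D_u$ has density greater than $1/3$ in $I_\alpha$. The functions
\[
\psi_\alpha=\frac{\mathbf 1_{I_\alpha}-1/k}{\sqrt{(1/k)(1-1/k)}}
\]
are orthonormal on $I$, and $\E[\mathbf 1_{D_u}\psi_\alpha]\ge1/(6\sqrt k)$ for $\alpha\in\cA_u$. Bessel's inequality gives $|\cA_u|/(36k)\le1/6$, so $|\cA_u|\le6k$.

Let $V'$ consist of the vertices $v$ at which $D$ is not harmless, but for which at most a sixth of $U_v$ is heavy. Each $v\in V'$ has a label $\beta_v$ such that more than a sixth of its neighbors $u$ are light and satisfy $\beta_v\in\pi_{uv}(\cA_u)$. Give $v$ this label. Give each light $u$ with $\cA_u\ne\emptyset$ a uniformly random label from $\cA_u$, and label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\frac{|V'|}{|V|}\cdot\frac1{36k}$. It is also at most $\delta=1/(288k)$, so $|V'|\le|V|/8$. The two exceptional sets together make up at most a quarter of $V$.
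\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We work with a normalized norm $|w|_p=M^{-1/p}\|w\|_p$, where $M$ is specified below, and we put $\epsilon_0=1/1152$. In each of two cases, we encode the states as a point $x\in\R^m$, and let $P_y$ be the law of $x$ given $y$. We also define two first-layer units $g_v^{+1},g_v^{-1}$ for each $v\in V$. We will verify three properties.
\begin{enumerate}
\item[(P1)] The hidden flip moves $x$ by at most $(2/k)^{1/s}$ in the norm $|\cdot|_p$.
\item[(P2)] Suppose that the formula is unsatisfiable, $x$ is in the support of $P_y$, and $|w|_p\le\epsilon_0$. Then $z=x+w$ satisfies $g_v^{y}(z)-g_v^{-y}(z)\ge1/(72k)$ for at least three quarters of the $v\in V$.
\item[(P3)] Let $n_v(w)$ be the largest value of $|a^\top w|$ over the weight vectors $a$ of $g_v^{+1}$ and $g_v^{-1}$. The average of $n_v(w)$ over $v$ is at most $2|w|_p$, and for $p>2$ it is at most $2\|w\|_1/m$.
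\end{enumerate}

\emph{Case 1: $p\le2$.} Represent the symbol in each slot by a standard basis vector of $\R^\Omega$, and let $M=|U||I|$. The hidden flip changes a $1/k$ fraction of the symbols, which gives (P1).

Let $\langle\cdot,\cdot\rangle_v$ be the average, over the slots in $U_v\times I$, of the inner products in $\R^\Omega$. Let $\cS_v^y$ consist of the encodings of those words on $U_v\times I$ that agree with some configuration with label $y$ outside some set that is harmless at $v$. Put
\[
g_v^y(z)=\max_{a\in\cS_v^y}\langle a,z\rangle_v .
\]
By biregularity, the average of $n_v(w)$ is at most the average of $\|w_{u,i}\|_\infty$ over all slots. This is at most $|w|_p$, which gives (P3).

For (P2), let $D$ be the set of slots with $\|w_{u,i}\|_\infty\ge1/4$. Its density is at most $4\epsilon_0=1/288$, so Lemma~\ref{lem:sound} applies. Suppose that $D$ is harmless at $v$. Let $\hat z$ encode the word that selects a largest coordinate of $z$ in each slot. It agrees with $x$ outside $D$, so its restriction to $U_v\times I$ lies in $\cS_v^y$. For any $a\in\cS_v^{-y}$, every slot contributes a nonnegative amount to $\langle\hat z-a,z\rangle_v$. By Lemma~\ref{lem:sep}, at least a $1/(9k)$ fraction of the slots lie outside $D$ and have $a\ne x$. Each of these contributes at least $3/4-1/4$. Hence $g_v^y(z)-g_v^{-y}(z)\ge1/(18k)$.

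\emph{Case 2: $p>2$.} Since $j^2=2k-1$, the complex number $\lambda=(k-1+j\sqrt{-1})/k$ has rational real and imaginary parts, and
\[
|\lambda|=1,\qquad\operatorname{Re}\lambda=1-1/k,\qquad|\lambda-1|=\sqrt{2/k}.
\]
Encode a state $(\xi,\zeta)$ by the real and imaginary parts of all the numbers
\[
\lambda^{\sum_\alpha\sigma_\alpha\xi_\alpha}\,(-1)^{\omega^\top\zeta},
\]
where $\xi$ is read as a $0$--$1$ vector, $\sigma$ ranges over $\{\pm1\}^{\cA}$, and $\omega$ ranges over the binary vectors of the same length as $\zeta$. Concatenating these blocks over $u$ gives $x\in[-1,1]^m$. Let $M=m$. The hidden flip multiplies each of the complex numbers by $\lambda^{\pm1}$, which gives (P1).

We next relate this encoding to that of Case 1. Consider two states, and let $\Delta$ be the Hamming distance between $\xi$ and $\xi'$. The fraction of slots in which their symbols agree is $(1-1/k)^\Delta\mathbf 1\{\zeta=\zeta'\}$. Averaging over $\sigma$ and $\omega$ shows that the inner product of their new encodings, averaged over real coordinates, is exactly half of this. The two Gram matrices are therefore proportional. Consequently, there is a linear map $L$ that takes the new encoding of every state to its encoding in Case 1, and that vanishes on the orthogonal complement of the new encodings. It multiplies squared norms by at most $2$, where we average over real coordinates in its domain and over slots in its range. We apply $L$ to each block separately. For a vector $e$, let $D(e)$ be the set of slots with $\|(Le)_{u,i}\|_\infty\ge1/4$. By Markov's inequality,
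\begin{equation}
\label{eq:damage}
\text{the density of }D(e)\text{ is at most }32\,|e|_2^2,
\end{equation}
and the same bound holds within each block.

Let $Q=144k$. A \emph{grid point} is a vector whose coordinates are multiples of $1/Q$ in $[-1,1]$. Now let $\langle\cdot,\cdot\rangle_v$ be the inner product averaged over the real coordinates of the blocks in $U_v$, with norm $\|\cdot\|_v$. Let $\cS_v^y$ consist of the grid points $a$ on these blocks such that $D(a-x')$ is harmless at $v$, for the encoding $x'$ of some configuration with label $y$. This set is nonempty: by~\eqref{eq:damage}, rounding $x'$ to the grid puts at most a fraction $8/Q^2\le1/(3k)$ of the slots of each block into $D(a-x')$. Put
\[
g_v^y(z)=\max_{a\in\cS_v^y}\big\{2\langle a,z\rangle_v-\|a\|_v^2\big\}
=\|z\|_v^2-\min_{a\in\cS_v^y}\|z-a\|_v^2 .
\]
The coordinates of $a$ lie in $[-1,1]$. By biregularity, the average of $n_v(w)$ is therefore at most $2\|w\|_1/m\le2|w|_p$, which gives (P3).

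Let $a\in\cS_v^{+1}$ and $a'\in\cS_v^{-1}$. By Lemma~\ref{lem:sep}, on at least a $1/(9k)$ fraction of the slots in $U_v\times I$, the vectors $La$ and $La'$ differ by at least $1/2$ in each of two coordinates. Therefore
\begin{equation}
\label{eq:sep}
\|a-a'\|_v^2\ge\frac12\cdot\frac1{9k}\cdot\frac12=\frac1{36k}.
\end{equation}

For (P2), let $\hat z$ be a grid point nearest to $z$. In each coordinate, $|\hat z_i-x_i|\le|w_i|+1/(2Q)$, so $|\hat z-x|_2\le\epsilon_0+1/(2Q)\le1/96$. By~\eqref{eq:damage}, the set $D(\hat z-x)$ has density at most $1/288$. Lemma~\ref{lem:sound} then shows that the restriction of $\hat z$ lies in $\cS_v^y$ for at least three quarters of the $v$. Fix such a $v$ and any $a\in\cS_v^{-y}$. In each coordinate,
\[
(z_i-a_i)^2-(z_i-\hat z_i)^2=(\hat z_i-a_i)^2+2(z_i-\hat z_i)(\hat z_i-a_i)\ge(\hat z_i-a_i)^2-\frac2Q .
\]
Indeed, the cross term is nonnegative if $|z_i|>1$, and otherwise $|z_i-\hat z_i|\le1/(2Q)$. Averaging and using~\eqref{eq:sep} gives
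\[
g_v^y(z)-g_v^{-y}(z)\ge\frac1{36k}-\frac2Q=\frac1{72k}.
\]

\emph{The network.} In both cases, define the depth-$2$ network
\[
f(z)=\frac1{|V|}\sum_{v\in V}\clip\Big(72k\big(g_v^{+1}(z)-g_v^{-1}(z)\big)\Big).
\]
If the formula is unsatisfiable, (P2) gives $yf(x+w)\ge3/4-1/4=1/2=:\gamma$ for all $|w|_p\le\epsilon_0$. Each first-layer unit has path weight $\nu=144k/|V|$. By (P3), the number $576k\,M^{-1/p}$ is thus a path bound, including when $p=\infty$.

Choose a rational $\epsilon$ between $\epsilon_0M^{1/p}/2$ and $\epsilon_0M^{1/p}$, and put $\Lambda=k\gamma/\epsilon\ge576k\,M^{-1/p}$. The resulting instance has condition number $k$ and satisfies (i). By (P1), the hidden flip has $\ell_p$-length at most $2k^{-1/s}M^{1/p}\le4608\,\epsilon k^{-1/s}$, which gives (ii).

The sets $\cS_v^{\pm1}$ depend only on the maps $\pi_{uv}$ at $v$ and on the position of $v$ in the neighbor list of each $u\in U_v$. For fixed $k$, there are finitely many possibilities, so these sets can be stored in a table. The construction therefore takes polynomial time.

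Finally, taking disjoint copies of a Label Cover instance does not change its value. Given two formulas, we can thus make the two sets $U$ equally large, and then use the same $m$, $\Lambda$, $\epsilon$, and $\gamma$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consecutive values of $(j^2+1)/2$ for odd $j\ge3$ have ratio less than $3$, so one such value $k$ lies in $[K/3,K]$. Let $C=3\cdot4608$. The coupling of Proposition~\ref{prop:hard}(ii) then moves points by at most $r$.

(a) Given a formula, construct the instance, draw a uniform label $y$ and a point $x\sim P_y$, and run the certifier. If the formula is unsatisfiable, the output is $y$ with probability at least $0.9$.

If it is satisfiable, consider a coupled pair $(x,x')$. No classifier is $+1$ on $x+B(r)$ and $-1$ on $x'+B(r)$. At one of the two points, the certifier therefore outputs that point's label with probability at most $0.1$. The output is thus $y$ with overall probability at most $0.55$. Repetition decides satisfiability with bounded error, so $\NP=\RP$ by Lemma~\ref{lem:vv}.

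(b) By Lemma~\ref{lem:vv}, it suffices to find the solution of a formula that has exactly one satisfying assignment. Fix a variable, and for $b\in\{0,1\}$, let $\varphi_b$ be the formula with that variable set to $b$. Exactly one of $\varphi_0,\varphi_1$ is satisfiable. Proposition~\ref{prop:hard} gives networks $f_b$ and distributions $P^b_{\pm1}$, with common parameters.

Draw a uniform label $y$ and then $(x^0,x^1)\sim P^0_y\times P^1_y$, and regard $f_b$ as a function of the half $x^b$. The network belonging to the unsatisfiable formula has robust margin at least $\gamma$ at radius $\epsilon$, so this is a valid input for the learner. Let $\chi$ be its output. Define
\[
\theta_0=\Pr_{x\sim P^0_{+1}\times P^1_{-1}}\{\chi(x)=+1\},\qquad
\theta_1=\Pr_{x\sim P^0_{-1}\times P^1_{+1}}\{\chi(x)=+1\},
\]
where the probabilities also include the randomness of $\chi$.

If $\varphi_1$ is satisfiable, an adversary can apply the hidden flip to $x^1$. The expected adversarial error is then at least $\frac12(1-\theta_0)+\frac12\theta_1$, so $\theta_0-\theta_1\ge0.02$. If $\varphi_0$ is satisfiable, applying the hidden flip to $x^0$ gives $\theta_1-\theta_0\ge0.02$ in the same way.

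Both $\theta_0$ and $\theta_1$ can be estimated by sampling, without knowing a satisfying assignment. This determines the value of the variable with high probability. Repeating the procedure for each variable recovers the assignment.
\end{proof}

\section{Discussion}
\label{sec:disc}

The tree transform bounds the effect of a perturbation on a fixed network, and its error is of first order in the radius. Allowing the transformation to change the predictor reduces the error to second order for $p\ge2$. The resulting radius is optimal up to a constant factor, and it involves neither the dimension nor the size of the network.

Three limitations remain. First, the networks in Theorem~\ref{thm:lower} use max-pooling in their first layer. We do not know whether the exponent is also optimal for ReLU networks alone, and in particular for the class in Corollary~\ref{cor:poly}. Second, the running time in that corollary is polynomial only for fixed depth, norm, and accuracy. This cost comes entirely from the online learner, and any faster one can be substituted in Algorithm~\ref{alg:main}. Third, path bounds of trained networks can be large, and we have not tested the transformation on such networks. The proof of Theorem~\ref{thm:main} uses only Lipschitz bounds on the two convex parts. An efficient way to find better decompositions, or to control them during training, would therefore improve the guaranteed radius directly.

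\appendix

\section{Auxiliary lemmas}
\label{app:aux}

We state here the published results used in the proofs.

\begin{lemma}[Uniform smoothness of $\ell_p$; see \citealp{bcl}]
\label{lem:smooth}
For $1<p<\infty$ and all $v,w\in\R^m$,
\[
\|v+w\|_p^s+\|v-w\|_p^s\le2\|v\|_p^s+2\kappa\|w\|_p^s .
\]
\end{lemma}

\begin{lemma}[Exponentiated gradient; \citealp{cbl}]
\label{lem:eg}
Consider any sequence of $n$ convex losses on the probability simplex in $\R^N$ whose subgradients have entries bounded by $b$ in absolute value. The exponentiated gradient algorithm, tuned to $n$ and $b$, has average regret at most $b\sqrt{2\log N/n}$.
\end{lemma}

\begin{lemma}[Label Cover; \citealp{almss,raz,feige}]
\label{lem:lc}
For every $\delta>0$, there are finite sets $\cA,\cB$, integers $d_U,d_V$, and a polynomial-time algorithm with the following behavior. Given a Boolean formula, it outputs a bipartite graph on $U\cup V$ in which all vertices of $U$ have degree $d_U$ and all vertices of $V$ have degree $d_V$, together with a map $\pi_{uv}:\cA\to\cB$ for each edge. Say that a labeling $(\alpha_u),(\beta_v)$ satisfies the edge $uv$ if $\pi_{uv}(\alpha_u)=\beta_v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.
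\end{lemma}

\begin{lemma}[\citealp{ko,vv}]
\label{lem:vv}
We have $\NP=\RP$ if a randomized polynomial-time algorithm decides satisfiability with bounded error. The same conclusion holds if such an algorithm finds, with probability at least $2/3$, the satisfying assignment of every formula that has exactly one.
\end{lemma}

\end{document}
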